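# The Dimension Limits of Matching on Learned Balancing Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Matching on a learned balancing score is meant to lift the curse of dimensionality without using outcomes. We determine how far this can go. Suppose that the propensity score is a network with a narrow linear first layer, that the $D$ covariates have an unknown sub-Gaussian law, and that outcomes are bounded but otherwise arbitrary. For ReLU networks with a non-affine logit, and for the probit model, a consistent matching of $N$ units exists if and only if $D=o(N)$. We then classify the models that escape this barrier. Matching can be consistent at every ratio $D/N$ if and only if the odds of treatment are an absolutely monotone function of a single index, as in logistic regression. If negative weights are allowed, the condition becomes ordinary monotonicity. Finally, no non-constant model allows consistent matching at $D\ge 2N\log N$. In the Gaussian location model with $N_t$ treated units, the threshold is exactly $2N_t\log N$.

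## 1 INTRODUCTION

To estimate the effect of a treatment from observational data, one must infer what the treated subjects would have experienced without it. Matching does so by selecting comparable control subjects. The selection uses only covariates and treatments, so it needs no outcome model and can be completed before any outcome is collected.

With many covariates, close matches do not exist. Clivio et al. (2022) proposed *neural score matching*, which fits a network to the treatment labels and matches on its narrow first layer. They showed that this layer is a balancing score when the network is correct, and bounded the covariate imbalance by the imbalance in the score. For an imperfect score, their bounds contain an error term that is left uncontrolled. This matters in the regime they target. Their News benchmark has $3477$ covariates and $5000$ units, and at such ratios a dense first layer cannot be learned accurately. Can any matching still remove confounding there?

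We answer this question for networks with a first layer of fixed width.

(a) We prove a barrier that applies to every matching procedure. For ReLU networks with a non-affine logit, consistency is possible exactly when $D=o(N)$, and matching on a fitted first layer attains this range.

(b) Our main result, Proposition 3, classifies the propensity models that allow consistent matching, or consistent weighting, at every ratio $D/N$. Its positive half requires no Gaussianity, known covariance, known link, sparsity or outcome model. For logistic propensity scores it yields *shifted score matching*, in which treated units are paired with controls whose fitted scores are deliberately higher than their own.

(c) We find the largest dimension that matching can reach, with a sharp constant.

## 2 MATCHING WITHOUT OUTCOMES

### 2.1 Problem Setup

We observe $N$ independent copies of $(X,T,Y)$, with $X\in\mathbb R^D$, $T\in\{0,1\}$ and $Y=Y(T)$. There are $N_t$ treated and $N_c$ control units. Let $p=P(T=1)$ and $e(x)=P(T=1\mid X=x)$. The target is
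$$\mathrm{ATT}=\mathbb E[Y(1)-Y(0)\mid T=1].$$
We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{\rm op}$ for the operator norm. Throughout, $\xi$ is an independent standard normal variable and $\gamma$ is its law.

Fix a width $k$. We call the part of the network after its first linear layer the *head*.

**Definition 1.** A *head with constant $K\ge1$* is a $K$-Lipschitz function $g:\mathbb R^k\to(0,1)$ whose odds $\rho_g=g/(1-g)$ satisfy $|\log\rho_g(z)|\le K(1+|z|^2)$.

This includes the logistic and probit links, and every network with Lipschitz activations and a sigmoid output. For a set $\mathcal H$ of heads, let $\mathcal P(\mathcal H,K,D)$ consist of the laws satisfying:

- **Ignorability and boundedness:** $(Y(0),Y(1))\perp T\mid X$, and $|Y(0)|,|Y(1)|\le1$.
- **Sub-Gaussian covariates:** $\mathbb E\exp\{(a\cdot X)^2/K^2\}\le2$ for every unit vector $a$.
- **Network propensity score:** $e(x)=g(Wx+c)$, where $g\in\mathcal H$ has constant $K$, $\|W\|_{\rm op}\le K$ and $|c|\le K$.

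The coordinates of $X$ may be discrete and dependent, and their covariance may be singular. The first layer $WX+c$ is a balancing score (Rosenbaum and Rubin, 1983).

### 2.2 Key Concepts

**Definition 2.** A *weighting* gives the control units real weights $w_j$ that sum to one, using only $(X_i,T_i)_{i\le N}$ and independent randomisation. A *matching* is a weighting with all $w_j\ge0$. The associated estimator is
$$\hat\tau=\frac1{N_t}\sum_{T_i=1}Y_i-\sum_{T_j=0}w_jY_j,$$
with $\hat\tau=0$ if either group is empty.

Matchings include nearest neighbour, optimal, full and kernel matching on any learned representation, provided the treated units are retained. They also include entropy balancing and normalised inverse probability weighting. Conversely, non-negative weights give a one-to-one matching with replacement: each treated unit draws control $j$ with probability $w_j$. This changes $\hat\tau$ by $O_P(N_t^{-1/2})$.

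**Definition 3.** Matching is *consistent for $\mathcal H$ along $D=D_N$* if, for every $K$, some sequence of matchings satisfies
$$\sup_{\mathcal P(\mathcal H,K,D_N)}\mathbb E|\hat\tau-\mathrm{ATT}|\to0.$$
Consistency of weighting is defined in the same way.

The procedure may depend on $\mathcal H$ and $K$. Our lower bounds take $\mathcal H=\{g\}$, so they hold even when the head is known.

## 3 RELATED WORK

Abadie and Imbens (2006, 2016) developed the large-sample theory of matching in fixed dimension. Luo and Zhu (2020) studied matching after sufficient dimension reduction, and Jin (2026) found the fixed dimensions in which inexact matching gives root-$N$ balance. For growing dimension, the closest results are the following.

- **Arbitrary outcomes.** Su et al. (2023) prove asymptotic normality of a debiased logistic weighting estimator when $N\gtrsim D^{3/2}$. Adil and Błasiok (2025) treat arbitrary bounded outcomes under Gaussian and exponential-family shifts. Their guarantees give consistency when $D=o(N)$, even for isotropic Gaussians.
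- **Proportional dimension.** Celentano and Wainwright (2023) obtain consistency with $D>N$. They assume a linear outcome model, a known link, and Gaussian covariates with known or consistently estimable covariance. Chen, Liu and Mukherjee (2024) allow generalised linear outcome models and linear images of independent coordinates, with known covariance when $D>N$. Yang et al. (2026) analyse balancing weights under a linear random-effects outcome model.

We know of no earlier published consistency result for arbitrary bounded outcomes and unknown non-Gaussian covariates with $D>N$, nor of a classification of the models in which matching is possible.

Several of our ingredients have precedents. Under Gaussian designs, a debiased fitted index behaves like the true index plus normal noise (Bellec, 2022). Sawaya, Uematsu and Imaizumi (2024) deconvolve this noise to estimate a link, and Han and Xu (2024) debias gradient descent iterates. Kong and Valiant (2018) estimate prediction risk with $D>N$ and unknown covariance. Our population iteration is the GLM-tron of Kakade et al. (2011).

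The corrections we apply for normal measurement error are classical (Stefanski and Carroll, 1987; Stefanski, 1989). McCaffrey, Lockwood and Setodji (2013) used such corrections for weighting, and Lockwood and McCaffrey (2016) studied matching on treatment-specific functions of error-prone covariates. Our contribution on this side is to construct a score whose error is normal, with an estimable variance for each unit, under an arbitrary sub-Gaussian law.

Our lower bounds use the principle that most projections of a diffuse measure are nearly normal (Diaconis and Freedman, 1984). The positive half of Proposition 5 uses the importance sampling threshold of Chatterjee and Diaconis (2018). It is related to the analysis of estimated discriminants by Rubin and Thomas (1992).

## 4 DIMENSION LIMITS OF SCORE MATCHING

### 4.1 When The Score Can Be Learned

In *stratified matching*, each unit receives one of finitely many labels. Each treated unit is then paired with an independent, uniformly drawn control with the same label, or with any control if there is none. The following baseline uses standard arguments.

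**Proposition 1.** *If $D=o(N)$, matching is consistent for the set of all heads on $\mathbb R^k$. It suffices to fit the network by least squares on half of the sample and to stratify the other half by a slowly refined grid on the fitted first layer.*

*Proof:* See Appendix A.1. $\square$

### 4.2 A Barrier For Every Matching

Our lower bounds use one family of laws. Let $h:\mathbb R\to(0,\infty)$ be continuous and non-constant, with $|\log h(s)|\le\text{const}+s^2/8$. Put $\bar h=\mathbb Eh(\xi)$ and $d\nu=(h/\bar h)\,d\gamma$. For a unit vector $\theta\in\mathbb R^D$, let
$$p=\frac{\bar h}{1+\bar h},\qquad P(dx\mid T=0)=\gamma^{\otimes D}(dx),\qquad P(dx\mid T=1)=\frac{h(\theta\cdot x)}{\bar h}\,\gamma^{\otimes D}(dx).\tag{1}$$
The odds of treatment are $h(\theta\cdot X)$, and $\nu$ is the law of the balancing score $\theta\cdot X$ among the treated.

Let $H=p\,\mathrm{KL}(\nu\|\gamma)>0$. Let $\mathcal F$ be the set of $1$-Lipschitz functions $\mathbb R\to[-1,1]$, and write $\mathrm{IPM}_{\mathcal F}(\nu,\nu')=\sup_{f\in\mathcal F}|\nu(f)-\nu'(f)|$. For a given matching, let $R_N$ be the supremum of $\mathbb E|\hat\tau|$ over $\theta$ and over outcomes $Y(0)=Y(1)=f(\theta\cdot X)$ with $f\in\mathcal F$. These outcomes have $\mathrm{ATT}=0$.

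**Proposition 2.** *If $D\ge\kappa N$ with $\kappa>0$, and $0<\sigma<e^{-H/\kappa}$, then every sequence of matchings satisfies*
$$\liminf_N R_N\ \ge\ \inf_\lambda\ \mathrm{IPM}_{\mathcal F}\big(\nu,\ \lambda*\mathcal N(0,\sigma^2)\big),\tag{2}$$
*where $\lambda$ ranges over probability measures on $\mathbb R$. Consequently, if matching is consistent for a head $g$ along a sequence with $\limsup D/N>0$, then the restriction of $\rho_g$ to every line extends to an entire function.*

*Proof:* See Appendix A.2. $\square$

Part of the true score of each control cannot be learned, and this part is normally distributed whichever controls are selected. Matching can therefore reproduce only normal mixtures.

**Corollary 2.1.** *Let $g$ be the probit link, or a ReLU or leaky ReLU network with sigmoid output whose logit is not affine. Then matching is consistent for $g$ if and only if $D=o(N)$.*

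*Proof:* See Appendix A.2. $\square$

### 4.3 Heads That Cross The Barrier

We call $h:\mathbb R\to(0,\infty)$ *absolutely monotone* if
$$h(s)=\int_{[0,\infty)}e^{ts}\,\mu(dt)$$
for a positive measure $\mu$. By Bernstein's theorem, this is equivalent to $h$ being smooth with all derivatives non-negative.

**Proposition 3 (main result).** *Let $g$ be a head.*

1. *Weighting is consistent for $g$ along every sequence $D=O(N)$ if and only if $\rho_g(z)=h(a\cdot z)$ for a unit vector $a$ and a non-decreasing function $h$.*
2. *Matching is consistent for $g$ along every sequence $D=O(N)$ if and only if $\rho_g(z)=h(a\cdot z)$ for a unit vector $a$ and an absolutely monotone function $h$.*

*In both cases the head need not be known: consistency holds for the set of all heads of the stated form.*

*Proof:* See Appendix A.2 for necessity, and Appendices A.3 and A.4 for sufficiency. $\square$

To prove sufficiency, we construct a vector $B$ and a function $\hat v$. In averages over new units, $B\cdot X$ behaves like
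$$b\cdot X+\sqrt{v(X)}\,\xi,$$
where $b\cdot X$ is an accurate propensity index and $\hat v$ is consistent for $v$. The error $B-b$ need not be small. Because the covariates are not Gaussian, the variance $v(X)$ may differ between units.

We obtain $B$ by gradient descent on fresh folds, correcting each gradient for the normal error accumulated so far. If the odds are absolutely monotone, a control with $s=B\cdot X$ and $v=\hat v(X)$ receives a truncated version of the weight
$$\int e^{ts-t^2v/2}\,\mu(dt).$$
This weight is non-negative and is unbiased for the odds under normal error. For other monotone heads we use a correction that can be negative.

### 4.4 Introducing Shifted Score Matching

For the logistic head, the correction can be made in the score itself. Define
$$S=\big(B\cdot X+T\,\hat v(X),\ \hat v(X)\big)\in\mathbb R^2.\tag{3}$$

**Proposition 4.** *For the logistic head and any $D=O(N)$, stratified matching on a randomised rounding of $S$ is consistent, when the fit and the rounding are refined sufficiently slowly.*

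*Proof:* See Appendix A.4. $\square$

Each treated unit is thus paired with a control whose score has the same error variance, and whose fitted logit is higher by that variance. This gives a specific reason to match on a multivariate score: the second coordinate records how unreliable the first one is.

### 4.5 The Largest Possible Dimension

**Proposition 5.** *Fix $\varepsilon\in(0,1)$.*

1. *In every model (1), if $D\ge(2+\varepsilon)pN\log N$, then $\liminf R_N>0$ for every sequence of matchings. In particular, matching is not consistent for any non-constant head along $D\ge2N\log N$.*
2. *Let $X\mid T\sim\mathcal N(T\beta,I_D)$ with $|\beta|\le K$ and fixed $p\in(0,1)$. Let $\bar X$ be the treated covariate mean. If $D\le(2-\varepsilon)pN\log N$, the matching $w_j\propto\exp(\bar X\cdot X_j)$ has $\mathbb E|\hat\tau-\mathrm{ATT}|\to0$, uniformly over $\beta$ and over ignorable outcomes bounded by one.*

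*Proof:* See Appendix A.5. $\square$

For fixed $|\beta|>0$, the model in part 2 is an instance of (1). Since $N_t/(pN)\to1$, its threshold is exactly $2N_t\log N$.

## 5 EXAMPLES

The table applies our results to several heads. Here $\operatorname{expit}(s)=e^s/(1+e^s)$ and $0<\alpha<1$.

| Head | Consistent matching | Consistent weighting at every $D/N$ |
|---|---|---|
| $\operatorname{expit}(s)$ | at every $D/N$ | yes |
| $\alpha+(1-\alpha)\operatorname{expit}(s)$ | at every $D/N$ | yes |
| $\alpha\operatorname{expit}(s)$ | iff $D=o(N)$ | yes |
| Probit | iff $D=o(N)$ | yes |
| Non-affine ReLU logit, monotone in one index | iff $D=o(N)$ | yes |
| Any other non-affine ReLU logit | iff $D=o(N)$ | no |

In the second row the odds are $(\alpha+e^s)/(1-\alpha)$, which is absolutely monotone. In the third they are $\alpha e^s/\{1+(1-\alpha)e^s\}$, which has complex poles. The last two rows cover the leaky ReLU architecture of Clivio et al. (2022) whenever its logit is not affine.

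## 6 DISCUSSION AND CONCLUSION

Learning a balancing score is sufficient for consistent matching. For ReLU heads, no other matching procedure reaches a higher dimension. For absolutely monotone odds, however, matching can remove confounding at ratios $D/N$ where the score cannot be learned. Proposition 3 also identifies the cost of requiring non-negative weights: it shrinks the admissible odds from the monotone functions to the absolutely monotone ones.

There are two main limitations. 1) The positive results establish consistency without a rate. The construction uses many folds, and we have not evaluated it numerically. 2) The lower bounds are worst-case statements about procedures that ignore outcomes. They do not cover sparse first layers or methods that fit an outcome model.

Two questions remain open. 1) With an unknown covariate law, where between $N$ and $N\log N$ does logistic matching fail? 2) For odds that are entire on every line but fail the condition of Proposition 3, is matching possible when $D/N$ is a small constant?

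---

# Appendices

## A PROOFS OF THEORETICAL RESULTS

We use two facts throughout. First, $WX+c$ has a bounded second moment, so $p\in[p_0,1-p_0]$ for some $p_0=p_0(K,k)>0$. Empty groups therefore have exponentially small probability, and we ignore them. Second, Markov's inequality on a $1/2$-net of the sphere gives
$$P\Big(\Big\|\sum_{i\le n}X_iX_i^\top\Big\|_{\rm op}>4K^2t\Big)\le5^D2^ne^{-t}.\tag{S1}$$

To prove consistency, it is enough to make the limit superior of the worst-case risk arbitrarily small with fixed tuning parameters. A diagonal choice of these parameters then gives a single consistent sequence.

### A.1 Matching Within Strata

**Lemma 1.** *Suppose that $n$ i.i.d. units carry labels $L$ in a fixed finite set. For bounded numbers $r_\ell\ge0$, put*
$$\delta_\ell=\sum_{a\in\{1,Y(0)\}}\Big|\mathbb E\big[\{T-r_\ell(1-T)\}\,a\,1_{L=\ell}\big]\Big|.$$
*Then stratified matching estimates $\mathbb E[Y(0)\mid T=1]$ with mean absolute error at most $2p^{-1}\sum_\ell\delta_\ell+o(1)$.*

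*Proof.* The random draws contribute $o(1)$, so each matched outcome can be replaced by the control mean in its stratum. The treated frequencies of the strata converge to their probabilities.

Suppose that $P(L=\ell,T=0)\ge n^{-1/2}$. Then the control mean is $m_\ell+o_P(1)$, where $m_\ell=\mathbb E[Y(0)\mid L=\ell,T=0]$. Moreover,
$$\big|\mathbb E[T1_{L=\ell}(m_\ell-Y(0))]\big|=\big|\mathbb E[\{T-r_\ell(1-T)\}1_{L=\ell}(m_\ell-Y(0))]\big|\le\delta_\ell.$$
Any other stratum has $P(L=\ell,T=1)\le\delta_\ell+o(1)$, so it contributes at most $2\delta_\ell/p+o(1)$. $\square$

**Proof of Proposition 1.** Fix $\varepsilon>0$. By the Arzelà–Ascoli theorem, finitely many heads approximate all heads with constant $K$ uniformly on any given ball. Minimise the empirical squared error for $T$ over such a finite set and over the admissible $(W,c)$.

At any fixed resolution, the parameters $(W,c)$ have a net of size $e^{O(D)}$. By (S1), the empirical loss is $O_P(1)$-Lipschitz in them. Since $D=o(N)$, Hoeffding's inequality gives uniform convergence of the loss. With a fine enough set of heads, the fit therefore satisfies
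$$\mathbb E_X\{\hat g(\hat WX+\hat c)-e(X)\}^2\le\varepsilon$$
with probability tending to one.

Partition $[-A,A]^k$ into cubes of side at most $\delta$, with centres $z_\ell$. Label each new unit by the cube containing $\hat WX+\hat c$, and put $r_\ell=\rho_{\hat g}(z_\ell)$. Units outside the box receive label $0$, with $r_0=0$. We have
$$e-r_\ell(1-e)=(1+r_\ell)\{e-\hat g(z_\ell)\}.$$
Ignorability and Chebyshev's inequality then give
$$\sum_\ell\delta_\ell\le O(A^{-2})+C_A(\sqrt\varepsilon+\delta),$$
where $C_A$ depends only on $A,K,k$. Choose $A$ large, then $\varepsilon$ and $\delta$ small, and apply Lemma 1. $\square$

### A.2 Lower Bounds

Let $g$ be a head with constant $K$. If $|d|^2\le1/(16K)$, then
$$h(s)=\rho_g(c+sd)\tag{S2}$$
satisfies the growth condition of model (1). That model has head $g$ and first layer $W=d\theta^\top$. Since $\mathbb Eh(\xi)^2<\infty$, Cauchy–Schwarz shows that $X$ is sub-Gaussian uniformly in $D$ and $\theta$. These laws therefore lie in $\mathcal P(\{g\},K',D)$ for a fixed $K'$.

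We may always lower $D$ by restricting $\theta$ to the first coordinates. The remaining coordinates then act as independent randomisation.

Give $\theta$ the uniform prior. Let $P_0$ be the law under which $\theta$, $T_i\sim\mathrm{Bernoulli}(p)$ and $X_i\sim\mathcal N(0,I)$ are all independent. The joint law of $\theta$ and the data has density
$$\Lambda_\theta=\prod_{T_i=1}\frac{h(\theta\cdot X_i)}{\bar h}$$
with respect to $P_0$. Hence the posterior $\pi$ of $\theta$ depends only on the treated covariates. Given the treatments and these covariates, the control covariates are i.i.d. standard normal. Write $M=\int\theta\theta^\top d\pi$.

**Lemma 2.** *Take any matching and even integers $r=r_N$ with $2\le r<D$ and $r\log D=o(N)$. There are random variables $A\in\mathbb R$ and $S\in[0,1]$ with the following properties.*

*(a) For every $f\in\mathcal F$, with outcomes $f(\theta\cdot X)$,*
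$$\big|\mathbb E\hat\tau-\nu(f)+\mathbb Ef(A+S\xi)\big|\le\Big(\frac{2\log(2N)\,\mathbb E[1-S^2]}{r}\Big)^{1/2}+o(1).$$

*(b) For each $\varepsilon>0$, $\log(1/S)\le(H+\varepsilon)N/(D-r)$ with probability $1-O(1/N)$.*

*(c) With probability tending to one, $|A|\le\sqrt{1-S^2}\,\big(\sqrt r+\sqrt{2\log N}+1\big)$.*

*Proof.* Let $\Pi$ project onto the top $r$ eigenvectors of $M$. Given the data and weights, draw a control $J$ with probabilities $w_j$, independently of $\theta$. Set
$$A=\theta\cdot\Pi X_J,\qquad S=|(I-\Pi)\theta|.$$

(a) Put $F(x)=\int f(\theta\cdot x)\,d\pi$, so that $\mathbb E\hat\tau=\nu(f)-\mathbb EF(X_J)+o(1)$. As a function of $(I-\Pi)x$, $F$ is Lipschitz with constant $\sqrt{\lambda_{r+1}(M)}$. This eigenvalue satisfies
$$\lambda_{r+1}(M)\le\frac{\operatorname{tr}(\Pi M)}r=\frac1r\int(1-S^2)\,d\pi.$$
Averaging $F$ over a standard normal $(I-\Pi)x$ gives
$$\bar F(x)=\int\mathbb E_\xi f(\theta\cdot\Pi x+S\xi)\,d\pi.$$
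Gaussian concentration and the sub-Gaussian maximal inequality yield
$$\mathbb E\max_{T_j=0}|F(X_j)-\bar F(X_j)|\le\mathbb E\sqrt{2\lambda_{r+1}(M)\log(2N)}.$$
Since $\mathbb E\bar F(X_J)=\mathbb Ef(A+S\xi)$, Jensen's inequality proves (a).

(b) Under $P_0$, $\theta$ is independent of $\Pi$, so $S^2\sim\mathrm{Beta}((D-r)/2,r/2)$. Bounding the factor $(1-x)^{r/2-1}$ in this density by one gives
$$P_0(S\le s)\le D^{r/2}s^{D-r}.$$
Under the true law, $\log\Lambda_\theta$ is a sum of $N$ i.i.d. terms with mean $H$ and finite variance. Therefore
$$P(S\le s)\le O(1/N)+e^{N(H+\varepsilon/2)}D^{r/2}s^{D-r}.$$
Take $s=\exp\{-(H+\varepsilon)N/(D-r)\}$.

(c) We have $|A|\le|\Pi\theta|\max_{T_j=0}|\Pi X_j|$. Each control satisfies $P(|\Pi X_j|>\sqrt r+t)\le e^{-t^2/2}$. A union bound finishes the proof. $\square$

The proof of (b) applies to any data-dependent projection of rank $r$. In particular, the first layer cannot be estimated consistently when $D\asymp N$.

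**Proof of Proposition 2.** Take $D=\lceil\kappa N\rceil$ and $r=2\lceil\log^2N\rceil$. The error in Lemma 2(a) tends to zero uniformly in $f$. By (b), $S\ge\sigma$ with probability tending to one. The law of $A+\max(S,\sigma)\xi$ has the form $\lambda*\mathcal N(0,\sigma^2)$ and does not depend on $f$. Taking the supremum over $f$ gives (2). The same argument applies along subsequences.

Suppose that the right side of (2) vanishes, and let $\hat\nu$ be the characteristic function of $\nu$. Then $\hat\nu(t)e^{\sigma^2t^2/2}$ is a continuous pointwise limit of characteristic functions. Lévy's theorem gives
$$\nu=\lambda*\mathcal N(0,\sigma^2)\tag{S3}$$
for some probability measure $\lambda$. Such a mixture has an entire density, so $h$ extends to an entire function. Apply this to (S2) on each line where $\rho_g$ is non-constant, rescaling $d$ as needed. $\square$

**Proof of Corollary 2.1.** Proposition 1 gives sufficiency. A continuous piecewise affine logit that is not affine has a kink on some line, and the odds are not analytic there.

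For the probit link $\Phi$, the odds are $1/\Phi(-s)-1$. If they were entire, the entire function $\Phi$ would omit the value $0$. Since $\Phi(s)+\Phi(-s)=1$, it would also omit $1$. This contradicts Picard's theorem. $\square$

**Necessity in Proposition 3, part 1.** Suppose that weighting is consistent along every $D=O(N)$, but $\rho_g$ is not monotone on the line $z_0+\mathbb Rd_0$.

*Step 1: remove the linear signal.* There are three points on the line such that the middle value of $\rho_g$ is strictly above, or strictly below, both outer values. For small $\sigma$, the same is true of the smooth function
$$t\mapsto\mathbb E\rho_g\big(z_0+(t+\sigma\xi)d_0\big).$$
This function therefore has a critical point $t_*$. Use (S2) with $c=z_0+t_*d_0$ and $d=\sigma d_0$. Then $h$ is non-constant and $\mathbb E[\xi h(\xi)]=0$.

*Step 2: bound the posterior second moment.* Let $\chi=\operatorname{Var}(h(\xi))/\bar h^2$ and $D=\lceil4\chi N\rceil$. Write $\alpha=\theta\cdot\theta'$ for a second unit vector $\theta'$. The Hermite expansion of $h$ has no linear term, so
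$$\mathbb E_0[\Lambda_\theta\Lambda_{\theta'}\mid\theta,\theta']\le(1+\chi\alpha^2)^N\le e^{D\alpha^2/4}.$$
For independent uniform $\theta,\theta'$, the even moments of $\alpha$ are at most those of $\xi/\sqrt D$. Hence
$$\mathbb E|M|=\mathbb E_0\Big|\int\Lambda_\theta\,\theta\theta^\top d\theta\Big|\le\big(\mathbb E[\alpha^2e^{D\alpha^2/4}]\big)^{1/2}=O(D^{-1/2}).$$

*Step 3: choose an outcome.* There is a measurable $f$ with $|f|\le1$, $\mathbb E[\xi f(\xi)]=0$ and $\nu(f)\ne\gamma(f)$. Otherwise $h(s)/\bar h-1$ would be a multiple of $s$, which is impossible for a positive non-constant $h$.

Put $F(x)=\int f(\theta\cdot x)\,d\pi$. For standard normal $x$, this function has mean $\gamma(f)$. By the Hermite expansion of $f$, its variance is at most $\iint\alpha^2\,d\pi\,d\pi=|M|^2$. Thus
$$\sum_{T_j=0}\{F(X_j)-\gamma(f)\}^2=O_P(N/D)=O_P(1).$$

Now apply consistency to outcomes $Y(0)=Y(1)$ that are independent random signs. Khintchine's inequality gives $\mathbb E|w|\to0$. The weights do not depend on the outcomes, so Cauchy–Schwarz gives $\sum_jw_jF(X_j)\to\gamma(f)$ in probability.

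On the other hand, consistency for the outcomes $f(\theta\cdot X)$ and conditional Jensen's inequality give $\sum_jw_jF(X_j)\to\nu(f)$ in $L^1$. This is a contradiction.

*Step 4: reduce to one index.* We have shown that $\rho_g$ is monotone on every line. For $t$ strictly between its infimum and supremum, the open set $\{\rho_g<t\}$ and its complement are therefore non-empty and convex. By separation, $\{\rho_g<t\}$ is an open half-space. These half-spaces are nested, so they share an outer unit normal $a$. Hence $\rho_g(z)=h_0(a\cdot z)$ with $h_0$ non-decreasing. $\square$

**Necessity in Proposition 3, part 2.** By part 1, $\rho_g(z)=h_0(a\cdot z)$ with $h_0$ non-decreasing. Constants are absolutely monotone, so assume that $h_0$ is non-constant. Use (S2) with $c=0$ and $d$ a small positive multiple of $a$.

Consistency for every $\kappa$ gives (S3) for every $\sigma<1$. Letting $\sigma\to1$ and applying Lévy's theorem again gives $\nu=\lambda*\gamma$. Equivalently,
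$$h(s)=\bar h\int e^{ts-t^2/2}\,\lambda(dt).$$
If $\lambda$ charged $(-\infty,0)$, then $h(s)\to\infty$ as $s\to-\infty$, contradicting monotonicity. So $h$, and hence $h_0$, is absolutely monotone. $\square$

### A.3 Scores With Normal Error

Let $D=O(N)$, and let the head be non-decreasing in one index. After appending a constant coordinate to $X$, we can write $e(x)=g_*(\beta\cdot x)$ for a non-decreasing head $g_*$ on $\mathbb R$. Split the sample into a fixed number of folds of size $n$.

By (S1), $|X|^2=O(N)$ outside an event of probability $2e^{-N}$. Conditioning on this bound preserves $e$ and ignorability. It changes the ATT, and the law of the sample in total variation, by $o(1)$. This is harmless because our final estimators are bounded for fixed tuning parameters. After enlarging $K$, we may thus assume
$$|\beta|\le K,\qquad D\le\kappa n,\qquad|X|^2\le\kappa n\ \text{ almost surely}.\tag{S4}$$
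Here $\kappa$ depends on the number of folds. The number of folds will not depend on $\kappa$.

All $O(\cdot)$ and $o(\cdot)$ terms are uniform over these laws. They may depend on $K$, $\kappa$ and fixed tuning parameters. We write $o_2(1)$ for a random element whose expected squared norm tends to zero.

Let $Z=(X,T,Y(0))$ and $Z'$ be independent new units. The expectation $\mathbb E_Z$ and the norm $\|f\|_2^2=\mathbb E_Zf^2$ hold the data fixed. Sub-Gaussianity and (S4) give $\mathbb E(X\cdot X')^4=O(n^2)$. For fixed $f$, they also give
$$|\mathbb E_Z[Xf]|\le K\|f\|_2,\qquad\mathbb E\Big|\frac1n\sum_{i\le n}X_if(Z_i)\Big|^2\le(K^2+\kappa)\|f\|_2^2.\tag{S5}$$

Call a map from $\mathbb R^D$ to a Euclidean space *tame* if its derivative is bounded and Lipschitz in operator norm, both with constants $O(1)$.

**Definition 4.** A centred random vector $u\in\mathbb R^D$ is a *regular error* if it has the following two properties.

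- **(N1)** There is a deterministic matrix $\Gamma\succeq0$ with $\|\Gamma\|_{\rm op}=O(1/n)$ such that, for every fixed $R$,
$$\sup_{|y|\le R\sqrt n}\big|\mathbb Ee^{iy\cdot u}-e^{-y^\top\Gamma y/2}\big|\to0.$$
- **(N2)** Uniformly over tame maps $F$ with given constants,
$$\operatorname{Var}F(u):=\mathbb E|F(u)-\mathbb EF(u)|^2\le O(1/n)\,\mathbb E|\nabla F(u)|^2+o(1).$$

A deterministic vector $b$, which may depend on the law, is *reachable* if some estimator satisfies $B=b+u+o_2(1)$ for a regular error $u$. The estimator must use only covariates and treatments, from a number of folds that does not depend on $\kappa$. The error $u$ must be a function of the same folds.

The zero vector is reachable. We write $v(x)=x^\top\Gamma x$, so that $0\le v(X)\le V$ for a constant $V$ that is uniform over the model. Applying (N2) to the identity map gives $\mathbb E|u|^2=O(1)$.

The next lemma shows that a single realisation of $u$ acts on population averages like independent normal noise.

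**Lemma 3.** *Let $u$ be a regular error. Let $\phi(Z)$ be vector-valued with $\mathbb E\langle\phi(Z),\phi(Z')\rangle^2=O(1)$. Let $h(z,s)$ and its first two $s$-derivatives be uniformly $O(1)$. Then*
$$\mathbb E_Z[\phi(Z)h(Z,u\cdot X)]=\mathbb E\big[\phi(Z)h(Z,\sqrt{v(X)}\,\xi)\big]+o_2(1).$$

*Proof.* For scalar $f$, Cauchy–Schwarz gives
$$|\mathbb E_Z[\phi f]|^2=\mathbb E[\langle\phi(Z),\phi(Z')\rangle f(Z)f(Z')]=O(\|f\|_2^2).\tag{S6}$$
Let $F(u)$ be the left side of the claim. Its derivative is $\nabla F(u)a=\mathbb E_Z[\phi\,\partial_sh\,(a\cdot X)]$. By (S6) and the bounded fourth moments of projections of $X$, $F$ is tame. Also,
$$|\nabla F(u)|^2=\mathbb E_{Z,Z'}\big[\langle\phi(Z),\phi(Z')\rangle\,\partial_sh(Z,u\cdot X)\,\partial_sh(Z',u\cdot X')\,X\cdot X'\big]=O(\sqrt n).$$
So (N2) gives $\operatorname{Var}F(u)\to0$.

By (N1) and Lévy's theorem, the law of $u\cdot x$ approaches $\mathcal N(0,v(x))$ in bounded-Lipschitz distance. The convergence is uniform over $|x|^2\le\kappa n$, because $v(x)$ stays in a compact interval. Together with (S6), this identifies $\mathbb EF(u)$ up to $o(1)$. $\square$

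**Lemma 4.** *If $b$ is reachable, there is an estimator $\hat v$ with values in $[0,V]$ and $\mathbb E\|\hat v-v\|_2^2\to0$. It uses $B$, an independent copy $B'$ and one further fold.*

*Proof.* Put $\phi(x)=xx^\top/\sqrt n$, which satisfies the condition of Lemma 3. Let $\Phi$ map a matrix $C$ to the function $\langle\phi(\cdot),C\rangle$ in $L^2(P_X)$. The operator $\mathcal K=\Phi\Phi^*$ has kernel $(x\cdot x')^2/n$. By (S6), $0\preceq\mathcal K\preceq c_0I$ for a uniform constant $c_0$. Note that
$$v=\Phi(\sqrt n\,\Gamma),\qquad|\sqrt n\,\Gamma|\le\sqrt{nD}\,\|\Gamma\|_{\rm op}=O(1).$$

Fix $\varepsilon>0$ and define
$$y(x)=\frac{1-\cos\{\varepsilon(B-B')\cdot x\}}{\varepsilon^2},\qquad v_\varepsilon(x)=\frac{1-e^{-\varepsilon^2v(x)}}{\varepsilon^2}.$$
Replacing $B-B'$ by $u-u'$ changes $y$ by $o_2(1)$ in $L^2(P_X)$. Apply Lemma 3 first to $u$ given $u'$, and then to $u'$. This gives $\Phi^*y=\Phi^*v_\varepsilon+o_2(1)$, and hence
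$$\mathcal Ky=\mathcal Kv_\varepsilon+o_2(1).$$

Split the new fold into a fixed number $L$ of equal parts. Let $\hat{\mathcal K}_lf(x)$ be the average of $(x\cdot X_i)^2f(X_i)/n$ over part $l$. Since $\mathbb E(X\cdot x')^4=O(n^2)$ uniformly over $|x'|^2\le\kappa n$, every fixed $f$ satisfies
$$\mathbb E\|\hat{\mathcal K}_lf-\mathcal Kf\|_2^2=O(L/n)\|f\|_2^2.$$
Run the Landweber iteration
$$f_0=0,\qquad f_l=f_{l-1}+c_0^{-1}\hat{\mathcal K}_l(y-f_{l-1}).$$
Part $l$ is independent of $y$ and $f_{l-1}$. With $Q=I-\mathcal K/c_0$, induction therefore gives
$$f_L=(I-Q^L)v_\varepsilon+o_2(1).$$

The operator $I-Q^L$ is a contraction, and $|v_\varepsilon-v|\le\varepsilon^2V^2/2$. Furthermore,
$$\|Q^Lv\|_2^2\le|\sqrt n\,\Gamma|^2\sup_{0\le t\le c_0}t(1-t/c_0)^{2L}=O(1/L).$$
So the limit superior of $\mathbb E\|f_L-v\|_2^2$ is $O(\varepsilon^4+1/L)$, with a constant independent of $\varepsilon$ and $L$. Let $\varepsilon\to0$ and $L\to\infty$ slowly, and truncate $f_L$ to $[0,V]$. $\square$

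For a real trigonometric polynomial $G(s)=\sum_jc_je^{it_js}$, define
$$\tilde G(s,v)=\sum_jc_je^{it_js+t_j^2v/2}.$$
This function and each of its derivatives are bounded on $\mathbb R\times[0,V]$. It undoes normal noise, in the sense that
$$\mathbb E\tilde G(s+\sqrt v\,\xi,v)=G(s),\qquad\mathbb E\,\partial_s\tilde G(s+\sqrt v\,\xi,v)=G'(s).\tag{S7}$$

**Lemma 5.** *Fix $G$ and $\eta>0$. If $b$ is reachable, then so is*
$$b^+=b+\eta\,\mathbb E[X\{T-G(b\cdot X)\}].$$

*Proof.* With $\hat v$ from Lemma 4 and a fresh fold, set
$$B^+=B+\frac\eta n\sum_{i\le n}X_i\big\{T_i-\tilde G(B\cdot X_i,\hat v(X_i))\big\}.$$
If $B$ uses $J$ folds, then $B^+$ uses $2J+2$.

*Step 1: decomposition.* Define
$$\psi_u(Z)=T-\tilde G((b+u)\cdot X,v(X)),\qquad m(u)=\mathbb E_Z[X\psi_u],\qquad\zeta_i(u)=\frac\eta n\{X_i\psi_u(Z_i)-m(u)\}.$$
By (S5) and Lemma 4,
$$B^+=b+u+\eta\,m(u)+\sum_i\zeta_i(u)+o_2(1).$$

Let $C=\mathbb E[G'(b\cdot X)XX^\top]$, so that $\|C\|_{\rm op}=O(1)$. Lemma 3 with $\phi=XX^\top/\sqrt n$, together with (S7), gives
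$$\mathbb E|\nabla m(u)+C|^2=o(n).$$
The map $u\mapsto m(u)+Cu$ is tame by (S5). So (N2) shows that its variance tends to zero. Its mean is $\mathbb E[X\{T-G(b\cdot X)\}]+o(1)$, by (N1), (S5), (S7) and $\mathbb Eu=0$. Therefore
$$B^+=b^++u^++o_2(1),\qquad u^+=\Psi(u):=(I-\eta C)u+\sum_i\zeta_i(u).$$

Given $u$, the $\zeta_i$ are i.i.d. and centred, with
$$|\zeta_i|=O(n^{-1/2}),\qquad\mathbb E[|a\cdot\zeta_i|^j\mid u]=O(|a|^j/n^j)\quad(j=2,3).\tag{S8}$$
In particular, $u^+$ is centred. It remains to verify (N1) and (N2).

*Step 2: property (N1).* Let $|y|\le R\sqrt n$ and $\Omega(u)=\operatorname{Cov}_Z(X\psi_u)/n$. A third-order expansion of the characteristic function, using (S8), gives
$$\mathbb E\big[e^{iy\cdot\sum_j\zeta_j}\mid u\big]=e^{-\eta^2y^\top\Omega(u)y/2}+O(n^{-1/2}).$$
Here
$$y^\top\Omega(u)y=\mathbb E_Z\Big[\frac{(y\cdot X)^2}n\psi_u^2\Big]-\Big(\mathbb E_Z\Big[\frac{y\cdot X}{\sqrt n}\psi_u\Big]\Big)^2.$$
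Both expectations are bounded, and by Lemma 3 both are deterministic up to $o_2(1)$. We may therefore replace $\Omega(u)$ by its mean. Applying (N1) for $u$ at the vector $(I-\eta C)y$ proves (N1) for $u^+$, with
$$\Gamma^+=(I-\eta C)\Gamma(I-\eta C)+\eta^2\,\mathbb E\Omega(u),\qquad\|\Gamma^+\|_{\rm op}=O(1/n).$$

*Step 3: property (N2).* Let $F$ be tame, and let $\bar F(u)$ be the average of $F(\Psi(u))$ over the fresh fold. Then
$$\operatorname{Var}F(u^+)=\operatorname{Var}\bar F(u)+\mathbb E\operatorname{Var}(F(u^+)\mid u).$$

For the first term, note that for all $u$,
$$\|\nabla\Psi(u)\|_{\rm op}\le\Lambda:=O(1)\Big(1+\Big\|\frac1n\sum_iX_iX_i^\top\Big\|_{\rm op}\Big).$$
By (S1), $\Lambda=O(1)$ outside an event of probability $e^{-n}$. By (S4), $\Lambda=O(n)$ always. For fixed vectors $u_1,u_2,a$, (S5) gives
$$\mathbb E|\{\nabla\Psi(u_1)-\nabla\Psi(u_2)\}a|=O(|u_1-u_2|\,|a|).$$
The chain rule now shows that $\bar F$ is tame. Since $|\nabla F|^2=O(D)$, it also gives
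$$\mathbb E|\nabla\bar F(u)|^2\le\mathbb E[\Lambda^2|\nabla F(u^+)|^2]\le O(1)\,\mathbb E|\nabla F(u^+)|^2+o(1).$$
Applying (N2) for $u$ to $\bar F$ bounds the first term as required.

For the second term, $u^+-\zeta_i$ is independent of $\zeta_i$ given $u$. The Efron–Stein inequality, Taylor's formula and (S8) give
$$\begin{aligned}\mathbb E\operatorname{Var}(F(u^+)\mid u)&\le\sum_i\mathbb E|F(u^+)-F(u^+-\zeta_i)|^2\\&\le\sum_i\Big\{2\,\mathbb E|\nabla F(u^+-\zeta_i)\zeta_i|^2+O(n^{-2})\Big\}\\&\le O(n^{-2})\sum_i\mathbb E|\nabla F(u^+-\zeta_i)|^2+O(1/n).\end{aligned}$$
Finally, $|\nabla F(u^+-\zeta_i)-\nabla F(u^+)|=O(\sqrt D\,|\zeta_i|)=O(1)$. The second term is therefore at most $O(1/n)\,\mathbb E|\nabla F(u^+)|^2+O(1/n)$. $\square$

**Lemma 6.** *Let $\mathcal H$ be a set of non-decreasing heads on $\mathbb R$ with constant $K$, containing $g_*$. For each $\varepsilon>0$, there is a finite list of candidates $(g,b)$, with $g\in\mathcal H$ and $b$ reachable, and a rule that selects one of them without using outcomes. With probability tending to one, the selected candidate satisfies*
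$$|b|\le4K,\qquad\|g(b\cdot X)-e(X)\|_2^2\le\varepsilon.\tag{S9}$$
*The numbers of candidates and folds depend only on $\mathcal H$, $K$ and $\varepsilon$.*

*Proof.* We first analyse the exact population iteration. Put
$$U(b)=\mathbb E[X\{g_*(b\cdot X)-T\}],\qquad\mathcal E(b)=\|g_*(b\cdot X)-e(X)\|_2^2.$$
Monotonicity and the Lipschitz bound give $(b-\beta)\cdot U(b)\ge\mathcal E(b)/K$. By (S5), $|U(b)|^2\le K^2\mathcal E(b)$. With $\eta=K^{-3}$, it follows that
$$|b-\eta U(b)-\beta|^2\le|b-\beta|^2-K^{-4}\mathcal E(b).$$
The iterates started at zero thus have norm at most $2K$. One of the first $t_0$ of them has $\mathcal E\le K^6/t_0$. Choose $t_0\ge16K^6/\varepsilon$.

Next we build the candidates. Take a finite subset of $\mathcal H$ that is a $\delta$-net on $[-1/\delta,1/\delta]$. For each member $g$, take a trigonometric polynomial $G$ with values in $[0,1]$ that is within $\delta$ of $g$ on this interval. A Fejér mean of a continuous periodic extension will do. The candidates for $g$ are the first $t_0$ iterates of the update in Lemma 5, started at zero. All of them are reachable.

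For $|b|\le4K$, Chebyshev's inequality gives $\|G(b\cdot X)-g(b\cdot X)\|_2=O(\delta)$. For the member of the net nearest to $g_*$, the same bound holds with $g_*$ in place of $g$. Since $U$ is $K^3$-Lipschitz, the iterates for this member stay within $O(\delta)$ of the exact ones. These constants depend only on $K$ and $t_0$. For small $\delta$, some candidate therefore has
$$|b|\le3K,\qquad\|G(b\cdot X)-e(X)\|_2^2\le\varepsilon/4.$$

It remains to select a candidate. By (N1), $y\cdot u\to0$ in probability uniformly over bounded $y$. An independent copy $B'$ therefore gives $B\cdot B'=|b|^2+o_P(1)$. Discard the candidates with $B\cdot B'>12K^2$. Among the rest, minimise the average over a fresh fold of
$$T-2T\,\tilde G(B\cdot X,\hat v(X))+\widetilde{G^2}(B\cdot X,\hat v(X)).$$
By Lemmas 3 and 4 and (S7), this average is $\mathbb E\{T-G(b\cdot X)\}^2+o_P(1)$. Up to a term common to all candidates, the expectation equals $\|G(b\cdot X)-e(X)\|_2^2$. For small $\delta$, (S9) follows. $\square$

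### A.4 Consistent Weights And Matches

**Sufficiency in Proposition 3.** Apply Lemma 6 to the non-decreasing heads for part 1, or to the heads with absolutely monotone odds for part 2. The list of candidates is finite, so Lemmas 3 and 4 hold simultaneously for all of them. Let $(g,b)$ be the selected candidate, and write $\rho=\rho_g$.

*Step 1: truncate the odds.* For a level $m$, put
$$r(s)=\min\{\rho(s),m\}\quad\text{(part 1)},\qquad r(s)=\int_{[0,m]}e^{ts}\,\mu(dt)\quad\text{(part 2)}.$$
In both cases $r(s)\le\max\{m,e^{K+m|s|}\}$ and $q:=r/\rho\in[0,1]$. As $m\to\infty$, $q\to1$ uniformly on compact sets and over heads with constant $K$. In part 2 this follows from $\rho(s)-r(s)\le e^{-m}\rho(s+1)$.

Evaluate $g,r,q$ at $b\cdot X$, and $e$ at $X$. Then
$$(1-e)r-e=(g-e)(q+r)-e(1-q).$$
By (S9) and Cauchy–Schwarz,
$$\mathbb E_Z|(1-e)r-e|\le\sqrt\varepsilon\,\|1+r(b\cdot X)\|_2+\mathbb E_Z[1-q(b\cdot X)].\tag{S10}$$
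Since $|b|\le4K$, the variable $b\cdot X$ is uniformly sub-Gaussian. Given $\delta>0$, we can thus choose $m$, and then $\varepsilon$, so that (S10) is at most $\delta$. This fixes the candidates, the folds and $V$.

*Step 2: correct for the noise.* Fix a large $A$.

In part 1, take a trigonometric polynomial $G$ with values in $[0,m]$ that is within $1/A$ of $r$ on $[-A,A]$. Set $\omega=\tilde G$.

In part 2, take a smooth, compactly supported $\chi:\mathbb R\to[0,1]$ that equals one on $[-A,A]$. Set
$$\omega(s,v)=\chi(s)\int_{[0,m]}e^{ts-t^2v/2}\,\mu(dt)\ \ge0.$$

Let $\bar\omega(s,v)=\mathbb E\,\omega(s+\sqrt v\,\xi,v)$. In both cases $0\le\bar\omega\le\max\{m,r\}$. As $A\to\infty$, $\bar\omega(s,v)\to r(s)$ uniformly for bounded $s$ and $v\in[0,V]$. So for $A$ large,
$$\mathbb E_Z\big|(1-e(X))\,\bar\omega(b\cdot X,v(X))-e(X)\big|\le2\delta.\tag{S11}$$

*Step 3: weight a final fold.* Put $\omega_j=\omega(B\cdot X_j,\hat v(X_j))$. The function $\omega$ and its derivatives are bounded on $\mathbb R\times[0,V]$. For $a\in\{1,Y(0)\}$, the law of large numbers and Lemmas 3 and 4 give
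$$\frac1n\sum_j(1-T_j)\,a_j\,\omega_j=\mathbb E_Z\big[(1-T)\,a\,\bar\omega(b\cdot X,v(X))\big]+o_P(1).$$
By ignorability and (S11), the expectation on the right is within $2\delta$ of $\mathbb E[Ta]$.

Give the controls in this fold weights proportional to $\omega_j$, and give all other controls weight zero. If the normalising average is below $p_0/2$, use uniform weights instead. The resulting estimator is bounded. For $\delta<p_0/8$, its limiting risk is at most an absolute constant times $\delta/p_0$. In part 2, all weights are non-negative. $\square$

**Proof of Proposition 4.** Apply Lemma 6 to the logistic head. Taking $r(s)=e^s$ and $q=1$ in (S10) gives
$$\mathbb E_Z|e(X)-(1-e(X))\exp(b\cdot X)|=O(\sqrt\varepsilon),\tag{S12}$$
with a constant that depends only on $K$.

Take finitely many smooth functions $\chi_\ell\ge0$, each supported in a square of side $\delta\le1$ that meets $[-A,A]\times[0,V]$. Choose them so that their sum is at most one everywhere and equals one on this rectangle. Give each unit of a final fold label $\ell$ with probability $\chi_\ell(S)$, and label $0$ otherwise. Let $r_\ell$ be the value of $\exp(s-v/2)$ at the centre $(s,v)$ of square $\ell$, and let $r_0=0$.

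Write $v=v(X)$ and $s=b\cdot X+\sqrt v\,\xi$. For $a\in\{1,Y(0)\}$, Lemmas 3 and 4 and ignorability give
$$\mathbb E_Z[Ta\,\chi_\ell(S)]=\mathbb E[e(X)\,a\,\chi_\ell(s+v,v)]+o_P(1),$$
$$\mathbb E_Z[(1-T)a\,\chi_\ell(S)]=\mathbb E[(1-e(X))\,a\,\chi_\ell(s,v)]+o_P(1).$$
Shifting the normal density gives the identity
$$\exp(b\cdot X)\,\mathbb E_\xi\,\chi_\ell(s+v,v)=\mathbb E_\xi[\exp(s-v/2)\,\chi_\ell(s,v)].$$

Combine these three displays with (S12), and sum over $\ell$. The quantities in Lemma 1 satisfy
$$\sum_{\ell\ne0}\delta_\ell=O(\sqrt\varepsilon+\delta e^A)+o_P(1),\qquad\delta_0\le2P(|s+v|>A)+o_P(1).$$
Choose $\varepsilon$ small, then $A$ large, then $\delta$ small. Lemma 1 completes the proof. $\square$

### A.5 The Sharp Threshold

**Proof of Proposition 5, part 1.** Take $D=\lceil(2+\varepsilon)pN\log N\rceil$ and $r=2\lceil\sqrt{\log N}\rceil$ in Lemma 2. Since $1-S^2\le2\log(1/S)$, part (b) gives $\mathbb E[1-S^2]=O(1/\log N)$. Thus $S\to1$ in probability, and the error in part (a) is $O(r^{-1/2})+o(1)$.

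Recall that $H=p\,\mathrm{KL}(\nu\|\gamma)$. Parts (b) and (c) give
$$\frac{A^2}2\le\frac2{2+\varepsilon}\,\mathrm{KL}(\nu\|\gamma)+o_P(1).$$
Suppose that $R_N\to0$ along a subsequence. Then $\nu=\lambda*\gamma$, where $\lambda$ is a limit point of the laws of $A$. Convexity of relative entropy gives
$$\mathrm{KL}(\nu\|\gamma)\le\int\frac{t^2}2\,\lambda(dt)\le\frac2{2+\varepsilon}\,\mathrm{KL}(\nu\|\gamma).$$
This is impossible because $0<\mathrm{KL}(\nu\|\gamma)<\infty$.

For the statement about heads, use (S2) on a line where $\rho_g$ is non-constant. Choose $\varepsilon$ so that $(2+\varepsilon)p\le2$. $\square$

**Proof of Proposition 5, part 2.** Given the treatments, $\bar X\sim\mathcal N(\beta,I/N_t)$. Hence $|\bar X|^2\le(2-\varepsilon+o_P(1))\log N$.

Condition also on $\bar X$. The weights are proportional to $\ell(X_j)$, where $\ell(x)=\exp(\bar X\cdot x-|\bar X|^2/2)$ is the density of $\mathcal N(\bar X,I)$ relative to the control law. Under $\mathcal N(\bar X,I)$, $\log\ell$ is normal with mean $|\bar X|^2/2$ and variance $|\bar X|^2$. So, under the control law,
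$$\mathbb E\big[\ell\,1\{\ell>N^{1-\varepsilon/4}\}\big]=o_P(1),\qquad\mathbb E\big[\ell^2\,1\{\ell\le N^{1-\varepsilon/4}\}\big]\le N^{1-\varepsilon/4}.$$
Put $\mu_0(x)=\mathbb E[Y(0)\mid X=x]$ and $U(a)=\int\mu_0\,d\mathcal N(a,I)$. Markov's and Chebyshev's inequalities give
$$\frac1{N_c}\sum_{T_j=0}\ell(X_j)=1+o_P(1),\qquad\frac1{N_c}\sum_{T_j=0}\ell(X_j)Y_j=U(\bar X)+o_P(1).$$

Since $|\mu_0|\le1$, the function $U$ is $1$-Lipschitz. Given the treatments, the Gaussian Poincaré inequality yields $\operatorname{Var}U(\bar X)\le1/N_t$. The conditional mean of $U(\bar X)$ is the integral of $\mu_0$ against $\mathcal N(\beta,(1+1/N_t)I)$. The relative entropy of this law with respect to $\mathcal N(\beta,I)$ is at most $D/(4N_t^2)$, which tends to zero. By Pinsker's inequality,
$$U(\bar X)=\mathbb E[Y(0)\mid T=1]+o_P(1).$$
All bounds are uniform and $|\hat\tau|\le2$, so the claim follows. $\square$
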